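# Divergences between Unambiguous Probabilistic Context-Free Grammars Can Be Finite and Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nederhof and Satta showed that the Kullback-Leibler divergence from an unambiguous linear probabilistic grammar to a deterministic probabilistic automaton, when finite, can be approximated in polynomial time. We examine what happens when the automaton is replaced by a second unambiguous grammar. All our grammars are proper and consistent, with rational probabilities. If both grammars are linear, approximation is PSPACE-hard, even when the divergence is known to be finite. Without linearity, approximation is impossible. We construct one grammar with 33 rules such that the finite divergences from unambiguous grammars to it are exactly the non-negative left-computably-enumerable reals, among them Chaitin's $\Omega$. Uncomputable values require both grammars to have infinite expected sentence length: in every other case, a finite divergence can be computed to any precision.

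*Key words:* Probabilistic Context-Free Grammars, Kullback-Leibler Divergence, Unambiguous Grammars, Computable Real Numbers, Hardness of Approximation

## 1 Introduction

Probabilistic grammars and automata serve as models of sentences, biological sequences and recursive programs. When a source model is replaced by a target model, the loss is commonly measured by the Kullback-Leibler (KL) divergence between their string distributions. This quantity is an infinite sum, so one needs to know for which pairs of models it can be evaluated.

Carrasco [2] gave an algorithm for two deterministic probabilistic finite automata, and Cortes, Mohri, Rastogi and Riley [7] gave one for two unambiguous automata. Nederhof and Satta [14, Theorem 10] let the source be an unambiguous linear probabilistic context-free grammar (PCFG). If the target is a deterministic automaton whose language contains that of the source, they approximate the divergence in time polynomial in the input size and the number of bits of precision. The natural next step is to let the target be an unambiguous grammar as well.

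Two negative results bear on this step, and both turn on whether the divergence is finite. For arbitrary automata, the problem is PSPACE-hard by a reduction from universality [7]. For arbitrary PCFGs, de la Higuera, Scicluna and Nederhof [8, Proposition 6] deduce uncomputability from the undecidability of language inclusion. This is the closest earlier work. Neither argument applies when inclusion is assumed, as it is in [14], or when the divergence is known to be finite.

Indeed, the conclusion of [8] suggests that the distances studied there can still be approximated by ignoring long strings. This is correct for the $L_1$ and $L_2$ distances; see also [12] for $L_1$ on automata. It is known that the largest likelihood ratio between two automata cannot be approximated [5]. However, a single rare string can determine that quantity, whereas the KL divergence takes the logarithm of each ratio and weights it by the probability of the string.

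We show that a finite KL divergence can nevertheless be uncomputable, and we determine all its possible values. They are the non-negative reals that can be computably approached from below. Each occurs with an unambiguous source and one fixed unambiguous target. We also show that this cannot happen if either grammar has finite expected sentence length, which covers every pair that includes a finite automaton. Finally, for two unambiguous linear grammars, we show that approximating a finite divergence is PSPACE-hard. Thus the polynomial bound of [14] does not extend to targets from the same class as its sources, unless P = PSPACE.

Our constructions use several classical ideas. Two grammars can check alternate steps of a computation [11], registers can be coded by prime powers [13,6], and a program can be run on its own description, as in Kleene's recursion theorem [16]. These ideas place a computation in a string of very small probability. The new ingredient is a way of cancelling that probability, up to a constant factor, by an equally large conditional divergence.

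Section 2 fixes notation, and Section 3 proves the positive results. Section 4 constructs the target grammar and Section 5 the source grammars. Section 6 combines them into the main theorem. Section 7 treats linear grammars, and Section 8 discusses the scope of the results.

## 2 Preliminaries

A *weighted* context-free grammar assigns a positive rational weight to each rule. We write $A \to \alpha\ [x]$ for a rule of weight $x$, and $\varepsilon$ for the empty string. The weight of a derivation is the product of the weights of its rules. For a nonterminal $A$, let $p_A(w)$ be the total weight of the left-most derivations of the terminal string $w$ from $A$. For a grammar $\mathcal G$ with start symbol $S$, we write $p_G = p_S$, and $L(\mathcal G)$ for the generated language. A grammar is *unambiguous* if no string has two left-most derivations. It is *linear* if no right-hand side contains more than one occurrence of a nonterminal.

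The *partition function* is $Z(A)=\sum_w p_A(w)$. It is the least non-negative solution of the polynomial equations read off from the rules [14, Section 4]. A grammar is *proper* if the weights of the rules for each nonterminal sum to 1, and *consistent* if $Z(S)=1$. In this paper, **a PCFG is always proper and consistent, with rational weights**. Unreachable nonterminals are tacitly removed, so $Z(A)=1$ for every $A$.

Suppose that a weighted grammar has $Z(S)=1$ and that all values $Z(A)$ are positive rationals. Multiply the weight of each rule $A\to\alpha$ by $1/Z(A)$, and by $Z(B)$ for each occurrence of a nonterminal $B$ in $\alpha$. The result is proper, and the new factors cancel in every complete derivation from $S$. This *renormalization* [1,4] therefore gives a PCFG with the same rules and the same string distribution.

Logarithms are in base 2. For distributions $p$ and $q$ on a countable set,

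$$KL(p\,\|\,q)=\sum_w p(w)\log\frac{p(w)}{q(w)}=\sum_w\Big(p(w)\log\frac{p(w)}{q(w)}+(q(w)-p(w))\log e\Big). \tag{1}$$

Here $0\log(0/x)=0$ for $x\ge0$, and $x\log(x/0)=\infty$ for $x>0$. Every term of the second sum is non-negative. If $p(u,z)=p'(u)p_u(z)$ and $q(u,z)=q'(u)q_u(z)$ are factorizations into marginal and conditional distributions, the *chain rule* states that

$$KL(p\,\|\,q)=KL(p'\,\|\,q')+\sum_u p'(u)\,KL(p_u\,\|\,q_u). \tag{2}$$

We also use *Wald's identity* [9]. Let $\xi_1,\xi_2,\ldots$ be independent and identically distributed, and let $\tau$ be a stopping time. Then $\mathbb E\sum_{i\le\tau}f(\xi_i)=\mathbb E\tau\cdot\mathbb E f(\xi_1)$, provided that $f\ge0$, or that $f$ is bounded and $\mathbb E\tau<\infty$.

A real is *computable* if an algorithm approximates it to any requested precision. A number in $[0,\infty]$ is *left-computably-enumerable* (left-c.e.) if it is the supremum of a computable non-decreasing sequence of rationals. Chaitin's halting probability $\Omega\in(0,1)$ is left-c.e. but not computable [3].

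## 3 Approximation by truncation

In this section the grammars may be ambiguous. Enumerating the derivations of a PCFG gives lower bounds on both $p_G(w)$ and $1-p_G(w)$. By consistency, both bounds converge to the true values. Hence $p_G(w)$ is computable from $\mathcal G$ and $w$. Whether it is zero is decided by parsing. Each term of the second sum in (1) can therefore be either computed or recognized as infinite. Since these terms are non-negative, we obtain the following.

**Lemma 1** *From PCFGs $\mathcal G$ and $\mathcal G'$ one can compute a non-decreasing sequence of rationals with supremum $KL(p_G\,\|\,p_{G'})$.*

To approximate from above, we need two standard facts, whose proofs we include. The first is that one can compute from $\mathcal G$ a constant $C$ such that

$$p_G(w)\ge 2^{-C(|w|+1)}\qquad\text{for all } w\in L(\mathcal G). \tag{3}$$

Let $\mathcal G$ have $n$ nonterminals and right-hand sides of length at most $\ell$, where $\ell\ge2$. In a smallest parse tree of $w$, no path contains two nodes with the same label and the same span. There are at most $2|w|$ different non-empty spans, so at most $2n|w|$ nonterminal nodes have a non-empty span. A subtree with empty yield has at most $\ell^n$ nonterminal nodes. The tree thus uses at most $2n(1+\ell^{n+1})(|w|+1)$ rules, which gives (3).

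The second fact concerns the *expected length* $\mu(\mathcal G)=\sum_w p_G(w)|w|$. If it is finite, then it can be computed exactly, and

$$\sum_w p_G(w)\,x^{|w|}<\infty\qquad\text{for some } x>1. \tag{4}$$

To see this, we may assume $L(\mathcal G)\ne\{\varepsilon\}$ and erase all nonterminals that derive only $\varepsilon$. Let $M_{AB}$ be the expected number of occurrences of $B$ produced by one rewriting of $A$, and let $b_A$ be the expected number of terminals produced. The vector of expected lengths is $\mu=\sum_{k\ge0}M^kb$. Its entries are finite and positive, and $M^k\mu\to0$. So $M$ has spectral radius below 1, and $\mu=(I-M)^{-1}b$.

For (4), let $v=(I-M)^{-1}\mathbf 1$. Let $F_A(x,y)$ be the sum, over the rules for $A$, of the rule probability times a factor $x$ for each terminal and a factor $y_B$ for each occurrence of a nonterminal $B$. For small $\eta>0$ we have, in every coordinate,

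$$F(1,\mathbf 1+\eta v)=\mathbf 1+\eta(v-\mathbf 1)+O(\eta^2)<\mathbf 1+\eta v.$$

By continuity, $F(x,\mathbf 1+\eta v)\le\mathbf 1+\eta v$ for some $x>1$. The sums $\sum_w p_A(w)x^{|w|}$ are the limits of the iterates of the monotone map $F(x,\cdot)$ from zero. They are therefore bounded by $\mathbf 1+\eta v$.

**Theorem 2** *Let $\mathcal G$ and $\mathcal G'$ be PCFGs, at least one of which has finite expected length. Then $KL(p_G\,\|\,p_{G'})$ is finite if and only if $L(\mathcal G)\subseteq L(\mathcal G')$ and $\mu(\mathcal G)<\infty$. A single algorithm approximates it to any precision in all these finite cases.*

**Proof.** Suppose the divergence is finite. Inclusion is immediate. Suppose also that $\mu(\mathcal G')<\infty$. By (4), there are $x>1$ and $K<\infty$ such that $q(w)=p_{G'}(w)x^{|w|}/K$ is a distribution. The terms of the second sum in (1) for $p_G$ and $q$ are non-negative, so

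$$p_G(w)\log\frac{p_G(w)}{p_{G'}(w)}\ \ge\ p_G(w)\big(|w|\log x-\log K\big)+\big(p_G(w)-q(w)\big)\log e .$$

Summing over $w$ shows that $\mu(\mathcal G)<\infty$.

Conversely, assume inclusion and $\mu(\mathcal G)<\infty$. Let $C$ satisfy (3) for both grammars. Then $|\log(p_G(w)/p_{G'}(w))|\le C(|w|+1)$ on $L(\mathcal G)$. Strings longer than $n$ thus contribute to the first sum in (1), in absolute value, at most

$$C\Big(\mu(\mathcal G)+1-\sum_{|w|\le n}p_G(w)(|w|+1)\Big).$$

This bound is computable and tends to zero. The algorithm searches for an $n$ that makes it small enough, and evaluates the finitely many remaining terms. ∎

The derivation process of a linear PCFG is an absorbing finite Markov chain, so its expected length is finite. Theorem 2 therefore applies whenever either model is a linear PCFG, and in particular when it is a proper and consistent finite automaton.

## 4 A fixed target grammar

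Our strings consist of a *header* followed by a *tail*. The source always draws the tail from one distribution $q_0$. The target does the same unless the header passes an equality test. In that case it uses a distribution $q_m$, where $m$ is a number written in unary at the end of the header. We first construct these distributions so that $KL(q_0\,\|\,q_m)$ has order $2^m$.

Tails are strings over $\{a,b,c,d\}$ followed by an end-marker $\dashv$. Consider the rules

$$T\to aTT\ [\tfrac12]\ \mid\ B\ [\tfrac12],\qquad\qquad B\to cBd\ [\tfrac14]\ \mid\ b\ [\tfrac34]. \tag{5}$$

We have $Z(T)=Z(B)=1$. Both nonterminals generate prefix-free languages, and do so unambiguously. Define $q_0(z{\dashv})=p_T(z)$. We add the rules

$$\begin{aligned}
X&\to c\ [\tfrac29]\ \mid\ aX\ [\tfrac29]\ \mid\ bX\ [\tfrac29]\ \mid\ dXX\ [\tfrac29],\\
W&\to {\dashv}\ [\tfrac19]\ \mid\ aW\ [\tfrac29]\ \mid\ bW\ [\tfrac29]\ \mid\ dW\ [\tfrac29]\ \mid\ dXW\ [\tfrac29],\\
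D&\to dD\ [\tfrac29]\ \mid\ F\ [\tfrac79],\\
F&\to TF\ [\tfrac12]\ \mid\ {\dashv}\ [\tfrac12].
\end{aligned} \tag{6}$$

The value $Z(X)$ is the least root of $x=\frac29(1+x)^2$, namely $\frac12$. It follows that $Z(W)=\frac12$. Also $Z(D)=Z(F)=1$.

The *excess* of a string is its number of $c$'s minus its number of $d$'s. Nonterminal $X$ generates the strings over $\{a,b,c,d\}$ whose excess first reaches 1 at their last symbol. Nonterminal $W$ generates the tails in which no prefix has positive excess. Both are unambiguous. In particular, the choice between $dW$ and $dXW$ is determined by whether the excess returns to zero.

For $m\ge1$, let $q_m$ assign to a tail the total weight of its derivations from

$$X^mBD\qquad\text{and}\qquad X^jW\quad(0\le j<m). \tag{7}$$

In a tail derived from $X^mBD$, the excess reaches $m$. In one derived from $X^jW$, the maximum excess of a prefix is $j$. The factors derived from $X$ end where the excess first reaches $1,2,\ldots$. Moreover, $BD$ is unambiguous, because $B$ and $T$ generate prefix-free languages and no string derived from $T$ starts with $d$. Each tail therefore has at most one derivation from (7). The total mass of $q_m$ is $2^{-m}+\sum_{j<m}2^{-j-1}=1$.

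Informally, $q_m$ emits independent symbols until the excess reaches $m$, and only then starts to imitate $q_0$. The divergence is governed by the waiting time for this event.

**Lemma 3** *For $m\ge1$, the number $g(m)=KL(q_0\,\|\,q_m)$ is computable from $m$, and $2^{m+1}\le g(m)\le2^{m+3}$.*

**Proof.** A string derived from $T$ is a sequence of *tokens*. A token is either the symbol $a$, with probability $\frac12$, or a block $c^nbd^n$, with probability $\frac38 4^{-n}$. To sample from $p_T$, draw independent tokens $\xi_1,\xi_2,\ldots$ and track the number $h_i$ of pending occurrences of $T$. It starts at $h_0=1$, rises by 1 at each $a$, and falls by 1 at each block. The string ends when it reaches zero.

Call a block *large* if $n\ge m$. A block is large with probability $4^{-m}$. By (5), the probability $\varphi$ that the string has no large block satisfies $\varphi=\frac12\varphi^2+\frac12(1-4^{-m})$. Hence $1-\varphi=2^{-m}$.

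Let $\tau$ be the first $i$ such that $\xi_i$ is a large block or $h_i=0$. The first $\tau$ tokens include one large block if the string has any, and none otherwise. Wald's identity gives $2^{-m}=\mathbb E\tau\cdot\frac12 4^{-m}$. Applying it also to the increments of $h_i$, which have mean zero, we obtain

$$\mathbb E\tau=2^{m+1},\qquad \mathbb E h_\tau=1. \tag{8}$$

If there is no large block, $q_m$ gives weight $\frac29$ to every symbol before $\dashv$, and weight $\frac19$ to $\dashv$. Otherwise, the excess first reaches $m$ at the $m$-th $c$ of the block $\xi_\tau=c^nbd^n$. Every symbol up to that point has weight $\frac29$. The rest of the tail is

$$c^{n-m}bd^{n-m}\cdot d^m\cdot z_1\cdots z_h\,{\dashv},$$

where $h=h_\tau$ and the strings $z_i$ are derived from the pending occurrences of $T$. Its weight from $BD$ is

$$\tfrac34\,4^{-(n-m)}\cdot(\tfrac29)^m\cdot\tfrac79\cdot2^{-h-1}\prod_{i=1}^h p_T(z_i).$$

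The factors $p_T(z_i)$ also occur in the probability under $q_0$, and cancel in the ratio. Put $f(a)=\frac94$ and $f(c^nbd^n)=\frac{27}{16}(\frac{81}{16})^{\min(n,m)}$. In both cases, the tail $z{\dashv}$ satisfies

$$\frac{q_0(z{\dashv})}{q_m(z{\dashv})}=\kappa\cdot2^{h_\tau}\prod_{i\le\tau}f(\xi_i),$$

where $\kappa=\frac{16}{21}$ if there is a large block and $\kappa=9$ if there is none. For a random block, $\min(n,m)$ has mean $(1-4^{-m})/3$. Take logarithms and expectations, using (8) and Wald's identity for $\log f\ge0$. This gives

$$g(m)=2^m\Big(\log\tfrac{243}{64}+\tfrac{1-4^{-m}}{3}\log\tfrac{81}{16}\Big)+\Big(1+(1-2^{-m})\log9+2^{-m}\log\tfrac{16}{21}\Big). \tag{9}$$

For $m\ge1$, the first bracket lies between 2 and 3, and the second between 0 and 5. The bounds follow. ∎

We turn to headers. A header is a string of the form

$$u=0^{m_0}\,1\,0^{n_0}\,2\ \cdots\ 0^{m_{t-1}}\,1\,0^{n_{t-1}}\,2\ 0^{m_t}\,\#,\qquad t\ge0. \tag{10}$$

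It is *matched* if $m_i=n_i$ for all $i<t$ and $m_t\ge1$. Put $m(u)=m_t$ if $u$ is matched, and $m(u)=0$ otherwise.

Let $r(u)$ be the product of a factor $\frac12$ for each 0 or 2 in $u$, and a factor $\frac14$ for each 1 or $\#$. This is the distribution of the linear PCFG with start symbol $H$ and rules

$$H\to0H\ [\tfrac12]\mid 1H'\ [\tfrac14]\mid\#\ [\tfrac14],\qquad H'\to0H'\ [\tfrac12]\mid2H\ [\tfrac12].$$

The target grammar has start symbol $S$. It consists of (5), (6) and the following rules:

$$\begin{aligned}
S&\to aS\ [\tfrac12]\ \mid\ bV\ [\tfrac12],\\
V&\to E2V\ [\tfrac12]\ \mid\ 0RE2U\ [\tfrac14]\ \mid\ ER02U\ [\tfrac14],\\
V&\to \#T{\dashv}\ [\tfrac14]\ \mid\ 0PXBD\ [\tfrac12]\ \mid\ 0RPW\ [\tfrac12],\\
U&\to R1R2U\ [\tfrac18]\ \mid\ R\#T{\dashv}\ [\tfrac14],\\
R&\to0R\ [\tfrac12]\ \mid\ \varepsilon\ [1],\\
E&\to0E0\ [\tfrac14]\ \mid\ 1\ [\tfrac14],\\
P&\to0PX\ [\tfrac12]\ \mid\ \#\ [\tfrac14].
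\end{aligned} \tag{11}$$

Here $Z(R)=2$, $Z(E)=Z(P)=\frac13$ and $Z(U)=Z(V)=Z(S)=1$. Renormalization gives a PCFG with 33 rules. We call it $\mathcal G_*$ and write $p_*$ for its distribution. Since $Z(V)=1$, renormalization leaves $p_V$ unchanged.

**Lemma 4** *The PCFG $\mathcal G_*$ is unambiguous, and $p_*(a^jbw)=2^{-j-1}p_V(w)$. Every string derived from $V$ consists of a header $u$ and a tail $y$, and*

$$p_V(uy)=r(u)\,q_{m(u)}(y).$$

**Proof.** The first rule for $V$ produces a pair $0^m10^m2$. The second and third produce the first unequal pair, with $m_i>n_i$ and $m_i<n_i$ respectively. After that, $U$ produces the rest of the header and a tail from $q_0$.

If all pairs are equal, one of the last three rules for $V$ is used. The fourth covers $m_t=0$. For $m=m_t\ge1$, the fifth produces $0^m\#X^mBD$, and the sixth produces $0^m\#X^jW$ for each $j<m$, each in exactly one way. These continuations are the forms in (7). So the string determines the derivation in every case.

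Apart from the rules for $S$, each weight in (11) is the product of the factors that $r$ assigns to the header symbols in the rule. This gives the formula. ∎

## 5 Source grammars from counter machines

By Lemma 3, a matched header ending in $0^m\#$ contributes about $2^m$ times its source probability to the divergence. We now build sources in which a computation of any length gives a header of probability about $2^{-m-k}$, where the computation itself chooses $k$.

A *counter machine* has finitely many states and registers $r_1,\ldots,r_\ell$, $\ell\ge2$, holding natural numbers. Each state either increments a register and moves to a next state, or branches on whether a register is zero and decrements it if it is not. Such machines can carry out any algorithm [13]. Our machines run forever and have a distinguished *signal state*, different from the initial state. On input $x$, register $r_2$ starts at $x$ and all others start at zero.

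Fix a machine $\mathcal A$ and an input $x$. Let $s_t$ be the state after $t$ steps, and $k_t$ the value of $r_1$ at that time. Call $t$ a *signal time* if $s_t$ is the signal state.

Let $\pi_1,\ldots,\pi_\ell$ be the first $\ell$ primes, $\Delta$ their product, and $\Pi$ the least prime exceeding $6\Delta$. We code the registers after $t$ steps by

$$N_t=\Pi^{\,t}\prod_i\pi_i^{\,r_i}.$$

Register $r_i$ is non-zero exactly when $\pi_i$ divides $N_t$. Hence the state $s=s_t$ and the residue $j\in\{1,\ldots,\Delta\}$ of $N_t$ modulo $\Delta$ determine

- the next state $\sigma(s,j)$;
- the ratio $\lambda(s,j)=N_{t+1}/N_t$, which is of the form $\Pi\pi_i$, $\Pi/\pi_i$ or $\Pi$;
- the change $\delta(s,j)=k_{t+1}-k_t\in\{-1,0,1\}$.

These three functions are defined for all $s$ and $j$ by the instruction at $s$. We omit their arguments below. We always have $\lambda\ge6$. Both $\lambda j$ and $\lambda\Delta$ are integers, since division by $\pi_i$ occurs only when $\pi_i$ divides $j$. The numbers

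$$\theta_{s,j}=2^{-(\lambda-1)\Delta},\qquad \omega_{s,j}=\frac{2^{-(\lambda-1)j-\delta}}{1-\theta_{s,j}}$$

are therefore rational. They satisfy $\sum_j\omega_{s,j}\le\sum_{j\ge1}4\cdot2^{-5j}<\frac14$.

The source grammar has start symbol $S_{\mathcal A}$. It consists of (5) and, for all $s$ and $j$, the rules

$$\begin{aligned}
S_{\mathcal A}&\to I\,T{\dashv}\ [1],\qquad I\to0^{N_0}A_{s_0}\ [1],\\
A_s&\to1\,C_{s,j}\,A_{\sigma}\ [\omega_{s,j}],\\
A_s&\to\#\ [\tfrac12]\quad\text{if $s$ is the signal state},\\
A_s&\to12\#\quad\text{with the remaining probability},\\
C_{s,j}&\to0^{\Delta}\,C_{s,j}\,0^{\lambda\Delta}\ [\theta_{s,j}]\ \mid\ 0^j\,2\,0^{\lambda j}\ [1-\theta_{s,j}].
\end{aligned} \tag{12}$$

Write $p_{\mathcal A}$ for its distribution. Nonterminal $I$ generates headers. Each $A_s$ continues with probability below $\frac14$, and each $C_{s,j}$ recurs a geometric number of times. So the derivation from $I$ terminates almost surely and has finite expected length.

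The grammar is unambiguous. In a header (10), a value $n_i=0$ identifies the rule $A_s\to12\#$. A value $n_i\ge1$ identifies both $j$ and the derivation from $C_{s,j}$.

**Lemma 5** *We have*

$$KL(p_{\mathcal A}\,\|\,p_V)=\beta+\sum_{t\text{ a signal time}}\gamma_t,$$

*where $\beta$ is finite and computable from $\mathcal A$ and $x$, each $\gamma_t$ is computable from $N_0$, $N_t$ and $k_t$, and*

$$2^{N_0-k_t}\le\gamma_t\le2^{N_0-k_t+2}. \tag{13}$$

*Every string derived from $S_{\mathcal A}$ is also derived from $V$.*

**Proof.** Inclusion follows from Lemma 4, since $r$ is positive on all headers and, by Lemma 3, each $q_m$ is positive wherever $q_0$ is. The chain rule gives

$$KL(p_{\mathcal A}\,\|\,p_V)=KL(p_I\,\|\,r)+\sum_{u\text{ matched}}p_I(u)\,g(m(u)).$$

Let $\beta=KL(p_I\,\|\,r)$. It is finite and computable by Theorem 2.

Consider a matched header derived from $I$. It cannot use a rule $A_s\to12\#$, and it has $m_0=N_0$. Suppose that $m_i=N_i$, that the current nonterminal is $A_{s_i}$, and that the header continues. The equality $n_i=m_i$ forces $j\equiv N_i\pmod\Delta$. Then $m_{i+1}=N_{i+1}$, and the next nonterminal is $A_{s_{i+1}}$. The header can end only in the signal state. So there is exactly one matched header $u_t$ for each signal time $t$, there are no others, and $m(u_t)=N_t$.

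For $n=j+h\Delta$, the probability of deriving $1\,0^n\,2\,0^{\lambda n}A_\sigma$ from $A_s$ is

$$\omega_{s,j}\,\theta_{s,j}^{\,h}\,(1-\theta_{s,j})=2^{-(\lambda n-n)-\delta}.$$

Along the run, these probabilities telescope:

$$p_I(u_t)=\tfrac12\prod_{i<t}2^{-(N_{i+1}-N_i)-(k_{i+1}-k_i)}=2^{N_0-N_t-k_t-1}.$$

Put $\gamma_t=2^{N_0-N_t-k_t-1}g(N_t)$ and apply Lemma 3. ∎

The bounds in (13) depend on $t$ only through $k_t$. The machine can thus add a chosen amount to the divergence, up to a factor 4, however long it has been running.

## 6 The values of the divergence

To reach a prescribed value exactly, the machine keeps track of the divergence it has already caused and corrects the shortfall. The prefix $a^jb$ generated by $S$ serves to scale down the constant $\beta$. This leads to our main result.

**Theorem 6** *For $\alpha\in[0,\infty]$, the following are equivalent.*

(i) *$\alpha$ is left-c.e.*

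(ii) *$\alpha=KL(p_G\,\|\,p_{G'})$ for some PCFGs $\mathcal G$ and $\mathcal G'$.*

(iii) *$\alpha=KL(p_G\,\|\,p_*)$ for some unambiguous PCFG $\mathcal G$ with $L(\mathcal G)\subseteq L(\mathcal G_*)$.*

*Moreover, a grammar as in (iii) can be computed from any program for a non-decreasing sequence of positive rationals with supremum $\alpha$.*

**Proof.** Clearly (iii) implies (ii), and (ii) implies (i) by Lemma 1. Assume (i). For $\alpha=0$, take $\mathcal G=\mathcal G_*$. Otherwise let $0<\alpha_0\le\alpha_1\le\cdots$ be a computable sequence of rationals with supremum $\alpha$.

We describe a counter machine $\mathcal A$. It treats its input $x$ as the description of a counter machine $\mathcal A_x$, and constructs the grammar (12) for $\mathcal A_x$ on input $x$. Let $N_0$, $\beta$ and $\gamma_t$ refer to that grammar. The machine computes an integer $J\ge0$ with $2^{J+1}\alpha_0>\beta$. It then performs the following round for $i=0,1,2,\ldots$.

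1. Let $n$ be the number of times $\mathcal A$ has entered its signal state so far. Simulate $\mathcal A_x$ on $x$ through its first $n$ signal times. Let $\Gamma_i$ be $\beta$ plus the $n$ corresponding values $\gamma_t$.
2. Compute a rational $\Gamma_i'$ with $\Gamma_i\le\Gamma_i'\le\Gamma_i+2^{-i}$, and put $\eta_i=2^{J+1}\alpha_i-\Gamma_i'$.
3. If $\eta_i>0$, find the least $k\ge0$ with $2^{N_0-k+2}\le\eta_i$. Set $r_1$ to $k$ and pass once through the signal state.

The signal state is entered at no other time.

Now let $x$ be the description of $\mathcal A$ itself. Step 1 always terminates, because it replays a part of the run that has already taken place. Every round is therefore completed. By Lemma 5, the non-decreasing sequence $\Gamma_i$ has limit $\Gamma=KL(p_{\mathcal A}\,\|\,p_V)$.

We claim that $\Gamma=2^{J+1}\alpha$. Initially, $\Gamma_0=\beta<2^{J+1}\alpha$. A round without a signal leaves $\Gamma_i$ unchanged. In a round with a signal, (13) and the choice of $k$ give

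$$\min(1,\eta_i/8)\ \le\ \Gamma_{i+1}-\Gamma_i\ \le\ \eta_i. \tag{14}$$

For the lower bound, note that either $k=0$ or $2^{N_0-k+3}>\eta_i$. The upper bound gives $\Gamma_{i+1}\le2^{J+1}\alpha_i$, so $\Gamma\le2^{J+1}\alpha$.

Suppose this last inequality is strict. Then $\Gamma$ is finite, and $\eta_i\ge2^{J+1}\alpha_i-\Gamma-2^{-i}$ eventually stays above a positive constant. By (14), $\Gamma_i$ is then unbounded, a contradiction. This proves the claim.

Finally, let $\mathcal G$ have start symbol $S_0$, the rules of $\mathcal G_*$, the rules (12) for $\mathcal A$ on input $x$, and

$$S_j\to aS_{j+1}\ [\tfrac12]\mid bV\ [\tfrac12]\quad(0\le j<J),\qquad S_J\to aS\ [\tfrac12]\mid bS_{\mathcal A}\ [\tfrac12].$$

This is an unambiguous PCFG with $L(\mathcal G)\subseteq L(\mathcal G_*)$. Both grammars generate the prefix $a^jb$ with probability $2^{-j-1}$, and their continuations differ only for $j=J$. By the chain rule, $KL(p_G\,\|\,p_*)=2^{-J-1}\Gamma=\alpha$. All steps of the construction are effective. ∎

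**Corollary 7** *The following hold for unambiguous PCFGs $\mathcal G$ with $L(\mathcal G)\subseteq L(\mathcal G_*)$.*

(a) *There is such a grammar with $KL(p_G\,\|\,p_*)=\Omega$.*

(b) *Fix rationals $0<\epsilon<K$. No algorithm determines $KL(p_G\,\|\,p_*)$ under the promise that it equals either $\epsilon$ or $K$. Hence no algorithm approximates finite divergences within a fixed additive error or a fixed factor.*

(c) *As a promise problem on these grammars, finiteness of $KL(p_G\,\|\,p_*)$ is $\Sigma^0_2$-complete.*

**Proof.** Part (a) is immediate. For (b), given a Turing machine, let $\alpha_i=K$ if it halts within $i$ steps, and $\alpha_i=\epsilon$ otherwise. Theorem 6 then reduces the halting problem to the stated one.

For (c), finiteness is a $\Sigma^0_2$ condition by Lemma 1. Given a Turing machine, let $\alpha_i$ be 1 plus the number of inputs below $i$ on which it halts within $i$ steps. The supremum is finite exactly when the machine halts on finitely many inputs, and that problem is $\Sigma^0_2$-complete [16]. ∎

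The proof of [8, Proposition 6] takes finiteness of the divergence to be equivalent to language inclusion. Theorem 2 confirms this when the source has finite expected length. Part (c) shows that it fails in general, although the undecidability conclusion of [8] stands.

## 7 Linear grammars

For two linear PCFGs, Theorem 2 provides an approximation algorithm. We now show that the problem is PSPACE-hard. We use the correspondence between linear grammars and two-tape automata [15], and the folklore representation of a counter by the distance between two heads. The source supplies two copies of one random string, and the target computes on them.

A *Boolean program* is a deterministic finite flowchart over bits $b_1,\ldots,b_k$, which are initially zero. An instruction tests a bit, changes it from 0 to 1, changes it from 1 to 0, accepts, or rejects. A change is always preceded by a test ensuring that it applies. A polynomial-space decider and its input translate into a halting Boolean program of polynomial size: the bits hold the tape, and the flowchart holds the state and head position.

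Code the bits by $N=\prod_i\pi_i^{b_i}$, where $\pi_i$ is the $i$-th prime. Choose a polynomially bounded $\ell\ge11$ such that $\prod_i\pi_i\le2^\ell$ and the program halts in fewer than $2^\ell$ steps.

We construct a deterministic finite automaton with two one-way tapes, holding $u\#$ and $v\#$ for $u,v\in\{0,1\}^*$. Each step reads one symbol from a tape determined by the current state. The automaton is designed for the case $u=v$. The first head starts by reading one symbol. Each test or change in the program is then simulated by a round of two phases.

1. The heads advance in pairs of moves, one move each, until a pair in which the first head reads a 1.
2. The second head advances until it has read a 1. To set $b_i$, the first head reads $\pi_i$ symbols for each symbol read by the second. To clear $b_i$, it reads one symbol for every $\pi_i$. To test $b_i$, it reads one for one, and the automaton counts these symbols modulo $\pi_i$.

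When the program halts, the automaton adopts its verdict. If a head reads $\#$ earlier, the verdict is rejection. In either case the automaton reads both tapes to their ends and stops. It has polynomially many states.

Suppose that $u=v$ and that every gap encountered has at least $2^\ell$ zeros, where a *gap* is the run of zeros preceding a non-zero symbol. We claim that at the start of each round, the second head is at the beginning of a gap and the first is $N$ symbols ahead. This holds initially, with $N=1$. Phase 1 preserves the distance and leaves the first head just after a 1, unless it meets $\#$. In phase 2 the second head therefore reads exactly $N$ symbols. The first reads $\pi_iN$, $N/\pi_i$ or $N$ symbols, all zeros. This restores the claim, and a test finds whether $\pi_i$ divides $N$.

We now introduce probabilities. Put

$$\eta=2^{-8\ell},\qquad\zeta=2^{-9\ell-2},\qquad K=2^{4\ell+2}.$$

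Draw independent symbols $1$, $\#$ and $0$ with probabilities $\eta$, $\zeta$ and $1-\eta-\zeta$. Let $\nu$ be the distribution of the string before the first $\#$. Let $\rho$ be the probability that the automaton accepts $(u,u)$ when $u$ is drawn from $\nu$.

In the infinite sequence of symbols, one of the first $2^\ell$ gaps is shorter than $2^\ell$ with probability at most $2^{2\ell}(\eta+\zeta)\le2^{1-6\ell}$. One of the first $2^\ell$ non-zero symbols is $\#$ with probability at most $2^\ell\zeta/\eta=\frac14$. If neither event occurs, the verdict is correct. If only the second occurs, the verdict is either correct or a rejection. Thus

$$\rho\ge\tfrac12\ \text{ if the program accepts},\qquad\rho\le2^{1-6\ell}\ \text{ if it rejects}. \tag{15}$$

For $L\ge2$, let $\chi_L(j)=\frac1L(1-\frac1L)^j$, $j\ge0$. The source grammar is

$$S\to0S0\ [1-\eta-\zeta]\mid1S1\ [\eta]\mid\#C\#\ [\zeta],\qquad C\to cC\ [1-\tfrac1K]\mid\varepsilon\ [\tfrac1K].$$

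It generates $u\#c^j\#u^R$ with probability $\nu(u)\chi_K(j)$, where $u^R$ is the reversal of $u$.

The target grammar has a nonterminal $A_s$ for each state $s$ of the automaton, and starts from the initial state. A transition from $s$ to $s'$ on a symbol $y$ gives the rule $A_s\to yA_{s'}$ if it reads the first tape, and $A_s\to A_{s'}y$ if it reads the second. The probability of the rule is that of the symbol $y$. A stopping state generates $c^j$ by rules like those for $C$, with distribution $\chi_2$ if it accepts and $\chi_K$ if it rejects.

The target thus chooses $u$ and $v$ independently from $\nu$ and generates $u\#c^j\#v^R$. This string determines $u$, $v$ and $j$, and hence the run of the automaton. Both grammars are therefore unambiguous linear PCFGs, and the source language is contained in the target language. By the chain rule, their divergence is

$$\sum_u\nu(u)\log\frac1{\nu(u)}\ +\ \rho\cdot KL(\chi_K\,\|\,\chi_2). \tag{16}$$

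**Theorem 8** *The following promise problem is PSPACE-hard. Given $n$ in unary and unambiguous linear PCFGs $\mathcal G$ and $\mathcal G'$ with $L(\mathcal G)\subseteq L(\mathcal G')$, distinguish $KL(p_G\,\|\,p_{G'})\le2^{-n}$ from $2^n\le KL(p_G\,\|\,p_{G'})<\infty$.*

**Proof.** Under $\nu$, the expected numbers of ones and zeros are $\eta/\zeta$ and $(1-\eta-\zeta)/\zeta$. We use the inequality $(1-y)\log\frac1{1-y}\le y\log e$ with $y=\eta+\zeta$. The first term of (16) is then at most

$$\frac\eta\zeta\Big(\log\frac1\eta+\log\frac1\zeta+3\Big)=2^{\ell+2}(17\ell+5)\le2^{2\ell-1}.$$

The quantity $KL(\chi_K\,\|\,\chi_2)$ equals $K$ minus the entropy of $\chi_K$. That entropy is at most $\log K+\log e$, so the quantity lies between $K/2$ and $K$.

By (15), the value of (16) is at most $2^{2\ell}$ if the program rejects. It is finite and at least $K/4=2^{4\ell}$ if the program accepts.

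Give each grammar a new start symbol. With probability $2^{-3\ell}$ it produces $a$ followed by the old start symbol, and otherwise it produces the string $b$. This preserves linearity, unambiguity and inclusion, and multiplies the divergence by $2^{-3\ell}$. Take $n=\ell$. All probabilities have $O(\ell)$ bits, so the reduction runs in polynomial time. ∎

In particular, it is PSPACE-hard to approximate these divergences within any fixed additive error or any fixed factor.

## 8 Discussion

The restriction to a finite-state target in [14] cannot be replaced by unambiguity alone. With unambiguous linear grammars on both sides, a finite divergence is computable but PSPACE-hard to approximate. With general unambiguous grammars it can be any non-negative left-c.e. real, so the convergence from below in Lemma 1 is all that can be guaranteed.

The uncomputable examples depend on the balanced branching of $T$ in (5), which terminates almost surely but has infinite expected length. Theorem 2 shows that infinite expected length is needed in both grammars. This excludes grammars estimated from a finite corpus by relative frequency or by the inside-outside algorithm, which have finite expected length [4,10]. For grammars of finite expected length, the relevant lower bound is Theorem 8.

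We have not proved an upper bound matching Theorem 8. It remains open here whether the divergence between two unambiguous linear PCFGs can be approximated in polynomial space.

## References

[1] S. Abney, D. McAllester, F. Pereira, Relating probabilistic grammars and automata, in: 37th Annual Meeting of the Association for Computational Linguistics, 1999.

[2] R. C. Carrasco, Accurate computation of the relative entropy between stochastic regular grammars, RAIRO (Theoretical Informatics and Applications) 31 (5) (1997) 437–444.

[3] G. J. Chaitin, A theory of program size formally identical to information theory, Journal of the ACM 22 (3) (1975) 329–340.

[4] Z. Chi, Statistical properties of probabilistic context-free grammars, Computational Linguistics 25 (1) (1999) 131–160.

[5] D. Chistikov, S. Kiefer, A. S. Murawski, D. Purser, The big-O problem for labelled Markov chains and weighted automata, in: CONCUR, 2020.

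[6] J. H. Conway, Unpredictable iterations, in: Proceedings of the 1972 Number Theory Conference, University of Colorado, Boulder, 1972, pp. 49–52.

[7] C. Cortes, M. Mohri, A. Rastogi, M. Riley, On the computation of the relative entropy of probabilistic automata, International Journal of Foundations of Computer Science 19 (1) (2008) 219–242.

[8] C. de la Higuera, J. Scicluna, M.-J. Nederhof, On the computation of distances for probabilistic context-free grammars, arXiv:1407.1513 (2014).

[9] R. Durrett, Probability: Theory and Examples, 5th ed., Cambridge University Press, 2019.

[10] K. Etessami, A. Stewart, M. Yannakakis, Stochastic context-free grammars, regular languages, and Newton's method, in: ICALP, 2013; arXiv:1302.6411.

[11] J. Hartmanis, Context-free languages and Turing machine computations, in: Proceedings of Symposia in Applied Mathematics, vol. 19, American Mathematical Society, 1967, pp. 42–51.

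[12] S. Kiefer, On computing the total variation distance of hidden Markov models, in: ICALP, 2018; arXiv:1804.06170.

[13] M. L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.

[14] M.-J. Nederhof, G. Satta, Computation of distances for regular and context-free probabilistic languages, Theoretical Computer Science 395 (2008) 235–254.

[15] A. L. Rosenberg, A machine realization of the linear context-free languages, Information and Control 10 (1967) 175–188.

[16] R. I. Soare, Recursively Enumerable Sets and Degrees, Springer-Verlag, 1987.
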